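\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{Stable false convergence of continuation methods\\
with the trusty time-stepping scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuation method of Luo, Lv and Sun for linearly constrained
optimization combines BFGS updates with a trust-region control of the time
step. Its convergence theorem assumes that the BFGS matrices stay bounded.
We show that this assumption cannot be removed, even for generic problems.
Whenever the feasible set has dimension at least two, there is an open set
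of problems, containing an explicit coercive quartic, on each of which the
iterates can converge to a point that is not a KKT point. This holds with
the published constants and initialization. If the factor that reduces the
time step is changed from $1/2$ to any number in $(2/3,1)$, the failure
also occurs from an open set of starting points. It then survives all small
perturbations of the objective, the constraint data and the starting point.
The cause is an inflection surface of the objective, which the gradient
flow crosses and the iterates never reach.
\end{abstract}

\section{Introduction}

This article concerns the problem
\begin{equation}\label{P}
 \min_{x\in\R^n} f(x)\quad\text{subject to}\quad Ax=b,
\end{equation}
where $A\in\R^{m\times n}$ has full row rank, $d=n-m\ge2$, and the data
may contain noise. Let $P$ be the orthogonal projection onto the null
space of $A$. The Karush-Kuhn-Tucker (KKT) points are the feasible
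equilibria of the flow $\dot x=-P\nabla f(x)$ \cite{Tanabe}. Continuation
methods follow this flow with linearly implicit Euler steps
\cite{Higham,KK}. The method Ptctr of Luo, Lv and Sun \cite{LLS} uses a
BFGS matrix $B_k$ in these steps. It updates $B_k$ whatever the sign of
the measured curvature, and it reduces the time step $\Delta t_k$ until
$I+\Delta t_kB_k$ is positive definite.

It is proved in \cite{LLS} that $\liminf\|P\nabla f(x_k)\|=0$, provided
that the level set is bounded, the Hessian is Lipschitz continuous and the
matrices $B_k$ are bounded. The last hypothesis concerns the output of the
algorithm and cannot be checked in advance. Hypotheses of this kind go
back to Powell \cite{Powell75,Powell84}, who allowed $\|B_k\|$ to grow
linearly. Faster growth is known to defeat trust-region methods when the
matrices may be chosen freely; see \cite[Section 8.4]{CGT}, and \cite{DHO}
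for complexity bounds. This does not tell us whether the BFGS formula
produces such growth, or whether it does so only on exceptional problems.

The closest earlier results are counterexamples for BFGS with line
searches. In those of Dai \cite{Dai02,Dai13} and Mascarenhas
\cite{M04,M14}, the iterates approach a cycle. The objective in
\cite{Dai13} is a polynomial in four variables. Diao \cite{Diao} treats
all Wolfe constants with an unbounded planar orbit, and Xie \cite{Xie}
obtains convergence to a nonstationary corner of a nonsmooth convex
function. In these works the objective is fitted to a special orbit. We
know of no smooth BFGS counterexample that has been shown to persist under
all small perturbations of the objective.

Let $\gamma$ be the factor by which Ptctr reduces the time step. It is
called $\gamma_2$ in \cite{LLS}, where the value $1/2$ is chosen
experimentally and plays no role in the analysis. We prove the following
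for every $d\ge2$.
\begin{itemize}
\item If $2/3<\gamma<1$, the iterates converge to a non-KKT point for all
 $(f,A,b,x_0)$ in a nonempty open set (Theorem \ref{T1} and Corollary
 \ref{C1}). Hence no convergence theorem can hold even for generic
 problems and almost all starting points.
\item If $\gamma=1/2$, every problem $(f,A,b)$ in a nonempty open set has
 a starting point from which this happens (Theorem \ref{T2}). For this
 value of $\gamma$ we do not prove that such points have positive measure.
\end{itemize}

The idea is as follows. Suppose that the curvature along the steps is
$-K<0$, and that $K$ decreases slowly to zero along the flow. The BFGS
term $yy^T/y^Ts$ then has an eigenvalue of order $-1/K$, and the
definiteness test keeps $\Delta t$ of order $K$. Each step therefore
covers only a small fraction of the distance to the surface $K=0$. The
difficulty in proving this is that the steps zigzag around the flow
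through nearly singular linear systems, so the measured curvature differs
from $-K$. We control the zigzag two steps at a time.

Section 2 recalls the method and defines the class of problems. Section 3
contains the two-step estimate and the two theorems. Section 4 gives an
explicit problem, treats noisy data and records a safeguard. Section 5
states what remains open.

\section{Continuation Methods near an Inflection Surface}

\subsection{The Trusty Time-stepping Scheme}

Ptctr \cite[Algorithm 1]{LLS} projects the starting point onto the
feasible set and takes $B_0=I$ and
$\Delta t_0=\min\{10^{-2},1/\|P\nabla f(x_0)\|\}$. If both
$\Delta t_k^{-1}I+B_k$ and $\Delta t_k^{-1}I+B_k-PB_kP$ are positive
definite, it computes
\[
 s_k=-P(\Delta t_k^{-1}I+B_k)^{-1}P\nabla f(x_k),\qquad
 \rho_k=\frac{f(x_k)-f(x_k+s_k)}{-\nabla f(x_k)^Ts_k-\frac12s_k^TB_ks_k}.
\]
Otherwise it sets $\rho_k=-1$. The step is accepted if
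$\rho_k>\eta_a=10^{-6}$. In that case $x_{k+1}=x_k+s_k$ and
\begin{equation}\label{BFGS}
 B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},
 \qquad y_k=P\bigl(\nabla f(x_{k+1})-\nabla f(x_k)\bigr).
\end{equation}
A rejection leaves $x_k$ and $B_k$ unchanged. The time step is multiplied
by $2$ if $|1-\rho_k|\le1/4$, by $\gamma$ if $|1-\rho_k|\ge3/4$, and by
$1$ otherwise. The method stops when $\|P\nabla f(x_k)\|\le10^{-6}$.

Let $\bar x$ be feasible, let the columns of $Z$ be an orthonormal basis
of the null space of $A$, and let $L>0$. We put
\begin{equation}\label{red}
 x=\bar x+LZ\xi,\qquad \varphi(\xi)=L^{-2}f(\bar x+LZ\xi),\qquad
 g=\nabla\varphi .
\end{equation}
By induction, $B_k$ has the form $ZBZ^T+I-P$, so the second definiteness
test always holds. In the variable $\xi\in\R^d$ the method is the same
iteration for $\varphi$ without constraints. It has the same time steps
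and ratios, and it starts from $B=I$. We write a trial step with time step
$t$ as $tw$. Then
\begin{equation}\label{step}
 I+tB\succ0,\qquad (I+tB)w=-g,\qquad
 \rho=\frac{\varphi(\xi)-\varphi(\xi+tw)}{\frac t2(\|w\|^2-g^Tw)},\qquad
 g^Tw<0 .
\end{equation}

\subsection{The Class of Problems}

We write $\xi=(u,v,z)\in\R\times\R\times\R^{d-2}$. The subscript $z$
denotes the last $d-2$ components of a vector, and $e_1,e_2$ are the first
two coordinate vectors. For a small number $\delta>0$, let
\[
 \varphi_0(\xi)=uv+u^3/3,\qquad \sigma=-2(1+v),
\]
\begin{align*}
 \Omega&=\{|u|,\|z\|\le\delta^2,\ \ 0.1\delta\le\sigma\le\delta\},\\
 \Omega_1&=\{|u|,\|z\|\le\delta^2/2,\ \ 0.2\delta\le\sigma\le0.9\delta\},\\
 \Omega_0&=\{|u|,\|z\|\le\delta^2/4,\ \ 0.4\delta\le\sigma\le0.8\delta\}.
\end{align*}

\begin{definition}
Problem \eqref{P} is \emph{$\delta$-admissible} if $f\in C^3$ and, for
$L=\delta^{-22}$ and some $\bar x$ and $Z$, the function $\varphi$ in
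\eqref{red} satisfies
\[
 \|\varphi-\varphi_0\|_{C^3(\Omega)}<\delta^4,\qquad
 \inf_{\R^d}\varphi>-\delta^{-16}.
\]
\end{definition}

Until the end of Section 3 the problem is $\delta$-admissible. Constants
in $O(\cdot)$ depend only on $d$, $\gamma$ and a constant $C$ that is
fixed in each theorem before $\delta$ is chosen. The number $\delta$ is
sufficiently small in terms of these. For positive $X$ and $Y$, we write
$X\asymp Y$ if $X=O(Y)$ and $Y=O(X)$.

On $\Omega$ we have
\begin{equation}\label{jet}
 g=-e_1+O(\delta),\quad
 \nabla^2\varphi=e_1e_2^T+e_2e_1^T+O(\delta^2),\quad
 \nabla^3\varphi[g,g,\cdot]=2e_1^T+O(\delta).
\end{equation}
Moreover, $g_z$ and the last $d-2$ rows of $\nabla^2\varphi$ are
$O(\delta^4)$. We define
\[
 K(\xi)=-g^T\nabla^2\varphi\,g .
\]
For $\varphi_0$ this equals $-2u(v+u^2)(v+1+u^2)$. Hence, on $\Omega$,
\begin{equation}\label{K}
 K=-\sigma u+O(\delta^4),\qquad \nabla K=-\sigma e_1+O(\delta^2).
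\end{equation}
The flow $\dot\xi=-g$ thus passes from $K>0$ to $K<0$ with speed close to
one.

Consider a step from $\xi$ to $\xi_+=\xi+tw$ inside $\Omega$, and put
\[
 \bar H=\int_0^1\nabla^2\varphi(\xi+stw)\,ds,\qquad
 h=\bar Hw,\qquad c=-h^Tw,\qquad r=w+g .
\]
Then $g(\xi_+)=g+th$, and the last term of \eqref{BFGS} is $-hh^T/c$.
Substituting $w=r-g$ gives the identities
\begin{equation}\label{id}
 c=-g^T\bar Hg+2r^T\bar Hg-r^T\bar Hr,\qquad
 h^Tg=-g^T\bar Hg+r^T\bar Hg .
\end{equation}
If $\|w\|=O(1)$ and $e_1^Tw=1+O(\delta)$, then \eqref{jet} and \eqref{K}
give
\begin{equation}\label{drift}
 -g^T\bar Hg=K(\xi)-t+O(\delta t),\qquad
 K(\xi_+)=K(\xi)-t\bigl(\sigma+O(\delta^2)\bigr).
\end{equation}
Finally, \eqref{step} and Taylor's theorem show that
\begin{equation}\label{rho}
 \rho=1+O(\delta)\qquad\text{if $r=O(\delta)$ and $t=O(\delta)$}.
\end{equation}
Such a step is accepted, and the time step is doubled.

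\subsection{The BFGS Updating with Negative Curvature}

We write $N[\zeta]=\zeta^TN\zeta$. The next lemma uses the standard
description of the first two terms of \eqref{BFGS} as a Schur complement.

\begin{lemma}\label{L1}
Let $B=N-hh^T/c$ with $N\succeq0$ and $c>0$, and let $R=(I+tN)^{-1}$.
Then $I+tB\succ0$ if and only if $c>t\,h^TRh$. In that case the solution
of $(I+tB)w=-g$ satisfies
\begin{equation}\label{SM}
 w+g=tRNg-WRh,\qquad W=\frac{t\,h^TRg}{c-t\,h^TRh},\qquad
 h^Tw=-\frac{cW}{t}.
\end{equation}
Suppose further that $W>0$ and $\chi=\theta^2N[w]/c<1$, where
$\theta=t/W$. Then $w^TBw<0$, and $N_+=B-Bww^TB/(w^TBw)$ satisfies
\begin{equation}\label{Schur}
 N_+w=0,\qquad 0\preceq N_+\preceq\frac{\Pi^TN\Pi}{1-\chi},\qquad
 \Pi=I-\frac{wh^T}{h^Tw}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $R^{1/2}(I+tB)R^{1/2}$ is the identity minus a matrix of rank
at most one and trace $t\,h^TRh/c$. This gives the definiteness criterion.
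The linear system reads $w=-Rg+(t\,h^Tw/c)Rh$. Multiplying it by $h^T$ and
using $Rg=g-tRNg$, we obtain \eqref{SM}.

Next, $w^TBw=N[w]-c/\theta^2=-(1-\chi)c/\theta^2<0$. Since $N_+w=0$ and
$h^T\Pi=0$,
\[
 N_+[\zeta]=N_+[\Pi\zeta]
 =N[\Pi\zeta]+\frac{\theta^2(w^TN\Pi\zeta)^2}{(1-\chi)c}.
\]
The Cauchy-Schwarz inequality for $N$ now gives \eqref{Schur}.
\end{proof}

\section{Algorithm Analysis}

We first describe the states that recur after every second accepted step.
Let $N^\perp$ denote the restriction of the quadratic form $N$ to
$e_1^\perp$.

\begin{definition}
Suppose that an accepted step $\tau w_-$, with associated quantities $h$
and $c$, has just led to $\xi$. Put $g=g(\xi)$ and $K=K(\xi)$. The state
of the method is \emph{regular}, with constant $C\ge4$, if
\begin{itemize}
\item[(R1)] $\xi\in\Omega_1$, $\ 0<K\le\delta^{21}$, and
 $c,\tau\in[K/C,CK]$;
\item[(R2)] the next trial time step is $2\tau$,
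 $\ \|w_-+g\|\le K/\delta$, and $\|(w_-+g)_z\|\le\delta^3K$;
\item[(R3)] $B=N-hh^T/c$, where $N\succeq0$, $\ Nw_-=0$, and
 $\|DN^\perp D\|\le\delta^5$ for $D=\diag(\sqrt c,\sqrt K\,I_{d-2})$.
\end{itemize}
\end{definition}

\begin{lemma}\label{L2}
Consider a regular state and a trial time step $t\in[c/3,2\tau]$. There is
a constant $C_1$ such that the following statements hold.
\begin{itemize}
\item[(i)] If $t\ge c+C_1\delta K$, the step is rejected. If
 $t\le c-C_1\delta K$, it is accepted and the time step is doubled.
\item[(ii)] If the step is accepted, then it lies in $\Omega$, $W>0$,
 $K=O(W)$, $W=O(1)$, and
 \begin{equation}\label{theta}
  \theta=\frac tW=\frac{2(c-t)}{K+c+\tau}+O(\delta).
 \end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We have $w_-=e_1+O(\delta)$. From $Nw_-=0$, (R2) and (R3) we obtain
\begin{equation}\label{small}
 \begin{gathered}
 \|N\|=O(\delta^5/K),\qquad Ng=N(g+w_-)=O(\delta^4),\qquad
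 R=I+O(\delta^5),\\
 h=e_2+O(\delta),\qquad h_z=O(\delta^4).
 \end{gathered}
\end{equation}
We apply \eqref{id} and \eqref{drift} to the previous step. Its initial
gradient is $g-\tau h$, and its vector $r$ is $O(K/\delta)$. This gives
$2h^T(g-\tau h)=c+K-\tau+O(\delta K)$. Therefore
\begin{equation}\label{num}
 h^TRg=\tfrac12(K+c+\tau)+O(\delta K),\qquad
 c-t\,h^TRh=c-t+O(\delta K).
\end{equation}
By Lemma \ref{L1}, definiteness fails for $t\ge c+C_1\delta K$. Whenever
it holds, we have $W>0$ and \eqref{theta}, and hence $K=O(W)$. If
$t\le c-C_1\delta K$ with $C_1$ large enough, then definiteness holds and
$\theta\ge\delta$. Thus $W=O(\delta^{20})$, and \eqref{rho} applies. This
proves (i).

By \eqref{step}, the predicted reduction is at least $t\|w\|^2/2$. If
$t\|w\|>\delta^2/2$, it exceeds $\delta^4/(8t)$, while the actual
reduction is $O(\delta^{-16})$ at most. Since $t=O(\delta^{21})$, such a
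step is rejected. If $t\|w\|\le\delta^2/2$, the step lies in $\Omega$,
where $\|g\|\le2$, and so $\rho\le4/\|w\|$. An accepted step therefore has
$\|w\|<4/\eta_a$, and \eqref{SM} gives $W=O(1)$.
\end{proof}

The next lemma reduces two steps of the method to the scalar function
\begin{equation}\label{F}
 F(c,t,\tau,K)=K+\frac{2t(c-t)(3t+K)}{t(\tau+3t-2c)+Kc}.
\end{equation}
Its estimates are uniform even when $I+tB$ is nearly singular.

\begin{lemma}\label{L3}
Suppose that a step with $t\in[c/3,2\tau]$ and $\tau+3t\ge2c$ is accepted
from a regular state. Then the next trial step is also accepted, both
updates are well defined, and both steps have length $O(K)$. The resulting
state, marked by primes, satisfies (R2), (R3) and
\begin{equation}\label{cycle}
 c'=F(c,t,\tau,K)+O(\delta K),\qquad
 K'=K-(t+\tau')\bigl(\sigma+O(\delta^2)\bigr).
\end{equation}
Here $\tau'\in\{2t,t,\gamma t\}$, and $\tau'=2t$ unless
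$|c-t|\le C_1\delta K$.
\end{lemma}

\begin{proof}
The claim on $\tau'$ follows from Lemma \ref{L2}. The subscript $1$ marks
the state between the two steps.

\emph{(a) The first step.} By \eqref{SM} and \eqref{small},
\[
 r=-We_2+O(\delta W),\qquad r_z=O(\delta^4W).
\]
In particular $e_1^Tw=1+O(\delta)$. Since $\bar Hg=-e_2+O(\delta)$ and
$r^T\bar Hr=O(\delta W)$, equations \eqref{id} and \eqref{drift} give
\begin{equation}\label{mid}
 \begin{gathered}
 h_1=e_2-We_1+O(\delta),\qquad (h_1)_z=O(\delta^4),\\
 c_1=K-t+2W+O(\delta W),\qquad
 h_1^Tg_1=h_1^Tg+t\|h_1\|^2=K+W+O(\delta W).
 \end{gathered}
\end{equation}

\emph{(b) The matrix $N_1$.} Using $Nw_-=0$, $\theta=O(1)$ and
$\theta W=t$, we find
\begin{equation}\label{Nw}
 \theta^2N[w]\le\theta^2\|N\|\,(\|r\|+K/\delta)^2=O(\delta^3K).
\end{equation}
So \eqref{Schur} holds for $N_1$, with $\chi=O(\delta^3)$. Put
\[
 \hat w=\frac{w}{e_1^Tw},\qquad \hat w_-=\frac{w_-}{e_1^Tw_-},\qquad
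 q=\frac{\hat w-\hat w_-}{h^T\hat w}\in e_1^\perp .
\]
For $\zeta\in e_1^\perp$, the vector $G\zeta=\zeta-q\,h^T\zeta$ lies in
$e_1^\perp$ and differs from $\Pi\zeta$ by a multiple of $w_-$. Hence
\begin{equation}\label{NG}
 N_1^\perp\preceq\bigl(1+O(\delta^3)\bigr)\,G^TN^\perp G .
\end{equation}
Both $w_z$ and $(w_-)_z$ equal $-g_z+O(\delta^3W)$. Also
$g_z=O(\delta^4)$, $\ e_1^T(w-w_-)=O(W/\delta)$ and $|h^T\hat w|\asymp W$.
Thus $q_z=O(\delta^3)$. From $h^Tw_-=-c$ and $h^Tw=-c/\theta$ we get
$1-h^Tq=\theta(1+O(\delta))$. With \eqref{small}, this shows that
\begin{equation}\label{G}
 G=\diag\bigl(\theta(1+O(\delta)),\,I_{d-2}\bigr)+O(\delta^3).
\end{equation}
Since $N_1\hat w=0$ and $\|\hat w\|=O(1)$, it follows that
$\|N_1\|=O(\delta^5/K)$. Furthermore $\Pi w_-=w_--\theta w$, so
\eqref{Schur} and \eqref{Nw} give $N_1[w_-]=O(\delta^3K)$. As
$g_1=-w_-+O(K/\delta)$, we conclude that
\begin{equation}\label{N1}
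 N_1[g_1]=O(\delta^3K),\qquad
 \|N_1g_1\|\le\bigl(\|N_1\|\,N_1[g_1]\bigr)^{1/2}=O(\delta^4).
\end{equation}

\emph{(c) The second step.} Let $R_1=(I+\tau'N_1)^{-1}=I+O(\delta^5)$. By
\eqref{mid} and \eqref{N1},
\[
 h_1^TR_1g_1=K+W+O(\delta W),\qquad
 c_1-\tau'h_1^TR_1h_1=K+2W-t-\tau'+O(\delta W).
\]
From $\tau'\le2t$ and \eqref{theta} we obtain
\[
 \frac{K+2W-t-\tau'}{W}\ge2-\frac{\theta(3t-K)}{t}
 =\frac{2\,[\,t(\tau+3t-2c)+Kc\,]}{t(K+c+\tau)}+O(\delta).
\]
The right side is bounded below by a positive constant. Therefore
$c_1\asymp W$, the first update is well defined, and the second trial step
passes the definiteness test. For this step \eqref{SM} reads
\begin{equation}\label{W2}
 W'=\frac{\tau'(K+W)}{K+2W-t-\tau'}\bigl(1+O(\delta)\bigr)\asymp K,\qquad
 w'+g_1=-W'h_1+O(\delta^4K).
\end{equation}
By \eqref{rho}, the step is accepted and the time step is doubled. The
vector $w'+g'=w'+g_1+\tau'h'$ is $O(K)$, and its $z$-part is
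$O(\delta^4K)$. Together with the formula for $K'$, which follows from
\eqref{drift}, this proves (R2). Equations \eqref{id}, \eqref{drift} and
\eqref{W2} give
\begin{equation}\label{c2}
 c'=K-\tau'+2W'+O(\delta K)
 =K+\frac{\tau'\theta(K+t+\tau')}{2t+\theta(K-t-\tau')}+O(\delta K).
\end{equation}
If $\tau'=2t$, we substitute \eqref{theta} and obtain \eqref{cycle}.
Otherwise $c-t=O(\delta K)$ and $\theta=O(\delta)$, and then both $c'$ and
$F$ equal $K+O(\delta K)$. In both cases $c'\asymp K$.

\emph{(d) The matrix $N'$.} Put $\theta'=\tau'/W'\asymp1$. By \eqref{N1}
and \eqref{W2}, $\theta'^2N_1[w']/c_1=O(\delta^3)$. Thus Lemma \ref{L1}
applies again, and the second update is well defined. With
$\hat w'=w'/(e_1^Tw')$, we have $(\hat w'-\hat w)_z=O(\delta^3W)$ and
$|h_1^T\hat w'|\asymp c_1\asymp W$. By \eqref{mid}, the component of $h_1$
in $e_1^\perp$ obeys the same estimates as $h$. The argument of (b)
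therefore gives \eqref{NG} and \eqref{G} for the second step, with a
matrix $G'$ and with $\theta'$ in place of $\theta$.

We clear the denominators in the formulas for $W$ and $W'$, and use
\eqref{num}, \eqref{mid} and \eqref{c2}. The result is
\[
 \theta=\frac{2c\,(1+O(\delta))}{c+c_1+t+\tau},\qquad
 \theta'=\frac{2c_1(1+O(\delta))}{c_1+c'+\tau'+t}.
\]
Since $(c+c_1+t)^2\ge4c_1(c+t)$ and $(c_1+c')^2\ge4c_1c'$, we have
\[
 (\theta\theta')^2\,\frac{c'}{c}\le\frac{c}{c+t}+O(\delta)
 \le\frac34+O(\delta).
\]
Moreover,
\[
 D^{-1}GG'D'=\diag\Bigl(\theta\theta'\sqrt{c'/c}\,(1+O(\delta)),\
 \sqrt{K'/K}\,I_{d-2}\Bigr)+O(\delta^3).
\]
Consequently
\[
 \|D'N'^\perp D'\|\le\bigl(K'/K+O(\delta^3)\bigr)\,\|DN^\perp D\| .
\]
By \eqref{cycle}, $1-K'/K\asymp\delta$, so the factor on the right is less
than one. This proves (R3).
\end{proof}

We call the two steps in Lemma \ref{L3} a \emph{cycle}. It remains to
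enter a regular state from the initialization of the method. For
$\xi_0\in\Omega_0$, the initial time step is
$t_0=1/(L\|g(\xi_0)\|)\asymp\delta^{22}$. We put
$\alpha(\xi_0)=K(\xi_0)/t_0$.

\begin{lemma}\label{L4}
For every $(\alpha,\sigma_0)\in[2,3]\times[0.4\delta,0.8\delta]$ there is
a unique $\xi_0\in\Omega_0$ with $z=0$, $\sigma=\sigma_0$ and
$\alpha(\xi_0)=\alpha$. It depends continuously on $(\alpha,\sigma_0)$ and
has $u=O(\delta^3)$. From any $\xi_0\in\Omega_0$ with
$\alpha=\alpha(\xi_0)\in[2,3]$, the first step leads to a regular state
with
\[
 \tau=t_0,\qquad K=(\alpha+O(\delta))\,t_0,\qquad
 c=(\alpha-1+O(\delta))\,t_0 .
\]
\end{lemma}

\begin{proof}
By \eqref{K}, the function $K\|g\|=\alpha(\xi)/L$ equals
$-\sigma u+O(\delta^4)$ and has $u$-derivative $-\sigma+O(\delta^2)<0$.
This gives the claims on $\xi_0$. Since $B=I$, the first step has
$w=-g/(1+t_0)$. The formulas for $K$ and $c$, and with them (R1), follow
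from \eqref{drift}. Condition (R2) follows from \eqref{rho} and
$w+g(\xi_0+t_0w)=t_0(h-w)$. Finally $N=I-ww^T/\|w\|^2$, so
$\|DN^\perp D\|=O(t_0)$ and (R3) holds.
\end{proof}

We say that the method \emph{converges falsely} if all its updates are
well defined, $\|P\nabla f(x_k)\|\ge L/2$ for all $k$, and $x_k$
converges. The method then never stops, and its limit is not a KKT point.
Since $\|g\|\ge1/2$ on $\Omega$, it suffices to find infinitely many
consecutive cycles for which the values of $K$ are summable. At the
regular states we then have $\|B\|\asymp1/K\to\infty$, by \eqref{small}.

\begin{theorem}\label{T1}
Let $2/3<\gamma<1$, and let $\delta$ be sufficiently small. For every
$\delta$-admissible problem, Ptctr converges falsely from all
$\xi_0\in\Omega_0$ with $|\alpha(\xi_0)-2-\gamma|<\delta$. These points
form a set with nonempty interior.
\end{theorem}

\begin{proof}
The last claim follows from Lemma \ref{L4}. We put
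\[
 \lambda=3(1-\gamma)<1,\qquad \beta=\frac{16}{1-\lambda},\qquad
 V_0=40\beta e^{2\beta},\qquad C=3V_0 .
\]
Since $\gamma>2/3$, we can choose $\Lambda_0$ with
$\max\{15/8,\,(1-\gamma)/(\gamma-1/2)\}<\Lambda_0<2$. We show that the
inequalities
\begin{equation}\label{inv}
 c\ge\tfrac45K,\qquad \tau\le CK,\qquad
 \Lambda:=\frac c\tau\le\Lambda_0,\qquad
 V:=\frac cK\,e^{\beta\Lambda}\le V_0
\end{equation}
hold after every cycle.

\emph{(a) The first cycle.} In units of $t_0$ and up to $O(\delta)$,
Lemma \ref{L4} gives $\tau=1$, $c=1+\gamma$ and $K=2+\gamma$. By Lemma
\ref{L2}, the time step $2$ is rejected, and $t=2\gamma$ is accepted and
doubled. Lemma \ref{L3} yields
\[
 \Lambda'=\frac{2+\gamma}{4\gamma}
 +\frac{(1-\gamma)(2+7\gamma)}{2\gamma(4\gamma-1)+(1+\gamma)(2+\gamma)}
 +O(\delta)\le1+\frac9{20}+O(\delta).
\]
Also $c'\ge K-O(\delta K)$, $\tau'\le2K'$ and $c'\le4K'$. Hence
\eqref{inv} holds.

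\emph{(b) The bound on $\Lambda$.} Consider a regular state that satisfies
\eqref{inv}. The first trial value $2\tau\ge2c/\Lambda_0$ is rejected, and
each rejection multiplies the time step by $\gamma$. By Lemma \ref{L2},
the accepted value satisfies
\[
 \gamma c-O(\delta K)\le t\le c+O(\delta K).
\]
Thus $3t\ge2c$, and Lemma \ref{L3} applies. It gives
$c'\ge K-O(\delta K)\ge\frac45K'$ and $\tau'\le2t\le CK'$. In estimating
$F$ we may assume that $t\in[\gamma c,c]$, since this changes $F$ only by
$O(\delta K)$.

Suppose that $\tau'=2t$. We put $a=t/c\in[\gamma,1]$ and
$\kappa=K/c\le5/4$. Then
\begin{equation}\label{Lam}
 \Lambda'=\frac{\kappa}{2a}
 +\frac{(1-a)(3a+\kappa)}{a(\Lambda^{-1}+3a-2)+\kappa}+O(\delta).
\end{equation}
Replacing $\Lambda^{-1}$ by $1/2$ increases the right side. The resulting
main term is convex in $\kappa\in[0,5/4]$. At $\kappa=0$ it equals
$(1-a)/(a-1/2)\le(1-\gamma)/(\gamma-1/2)$. At $\kappa=5/4$ it is at most
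$15/16+17/19<15/8$. Hence $\Lambda'\le\Lambda_0$. If we instead bound the
last denominator in \eqref{Lam} below by $a/\Lambda$, and use $\Lambda<2$,
we obtain
\begin{equation}\label{contr}
 \Lambda'\le\lambda\Lambda+2K/c+O(\delta).
\end{equation}

If $\tau'\ne2t$, then $t=c+O(\delta K)$, $c'=K+O(\delta K)$ and
$\tau'\ge\gamma t$. So $\Lambda'\le\frac32K/c+O(\delta)$, which again
gives $\Lambda'\le\Lambda_0$ and \eqref{contr}.

\emph{(c) The bound on $V$.} Since $c'=\Lambda'\tau'\le2\Lambda't$,
\[
 V'\le2\Lambda'e^{\beta(\Lambda'-\Lambda)}\,V\,(1+O(\delta)).
\]
If $c<8\beta K$, then $V'\le32\beta e^{2\beta}(1+O(\delta))\le V_0$.
Suppose that $c\ge8\beta K$. Then \eqref{contr} gives
$\Lambda'\le\lambda\Lambda+1/(2\beta)$, that is,
$\beta(\Lambda'-\Lambda)\le-16\Lambda+1/2$. If $\Lambda'<1/4$, then
$V'/V\le\frac12e^{1/2}+O(\delta)<1$. If $\Lambda'\ge1/4$, then
$\Lambda\ge7/32$ and $V'/V\le4e^{-3}+O(\delta)<1$. Thus \eqref{inv} is
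preserved.

\emph{(d) Convergence.} The inequalities \eqref{inv} imply
$c,\tau\in[K/C,CK]$. By \eqref{cycle}, each cycle has
$1-K'/K\asymp\delta$. So $K$ stays positive and decreases geometrically,
and the total length of the steps is $O(t_0/\delta)=O(\delta^{21})$. The
iterates therefore stay in $\Omega_1$, and (R1) holds after every cycle.
This closes the induction and proves false convergence.
\end{proof}

\begin{remark}
This argument does not extend to $\gamma=1/2$. Indeed,
$F(3t/2,t,t,0)=3t$. So the limiting recursion with $K=0$ has the solution
$(c,t,\tau)=2^i(3/2,1,1)$, along which the time step grows. For
$\gamma=1/2$ we instead prescribe the time steps and find the starting
point by a shooting argument of Wa\.zewski type.
\end{remark}

\begin{theorem}\label{T2}
Let $\gamma=1/2$, so that all constants are those of \cite{LLS}, and let
$\delta$ be sufficiently small. Every $\delta$-admissible problem has a
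starting point from which Ptctr converges falsely.
\end{theorem}

\begin{proof}
We take $C=30$ and use Lemma \ref{L4} to parametrize starting points by
\[
 (\alpha,\sigma_0)\in Q=[2.02,\,2.98]\times[0.4\delta,\,0.8\delta].
\]
The subscript $i$ now marks the state at the beginning of cycle $i$. With
$M=\lceil1/(6\delta)\rceil$, we prescribe the first time step of that
cycle as
\[
 T_1=t_0,\qquad T_2=2t_0,\qquad
 T_i=4t_0\,2^{-\lfloor(i-3)/M\rfloor}\quad(i\ge3).
\]
We put $\psi_i=c_i/T_i$, $\ \Sigma_i=3\sum_{j\ge i}T_j$ and
$U_i=K_i/(\delta\Sigma_i)$. For $i\ge3$,
\begin{equation}\label{Sig}
 \tfrac12T_i\le\delta\Sigma_i\le(1+O(\delta))\,T_i,\qquad
 \Sigma_i=(1+O(\delta))\,\Sigma_{i+1}.
\end{equation}

\emph{(a) The surviving parameters.} Let $S_1=Q$. On this set
$\psi_1\in[1.01,1.99]$. For $i\ge2$, let $S_i$ consist of the points of
$S_{i-1}$ at which
\[
 1.05\le\psi_i\le1.99\qquad\text{and, if $i\ge3$,}\qquad
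 0.3\le U_i\le0.82 .
\]
We claim that on $S_i$ the first $i$ cycles start from regular states and
use the time steps $T_j,2T_j$. Inductively, $\tau_i/T_i\in\{1,2,4\}$. Also
$0.15\le K_i/T_i\le3$, by \eqref{Sig} for $i\ge3$ and by Lemma \ref{L4}
and \eqref{cycle} for $i\le2$. The total length of the steps is
$O(t_0/\delta)$. So state $i$ is regular, with
$\sigma=\sigma_0+O(\delta^{21})$. By Lemma \ref{L2}, the trial values that
are at least $2T_i$ are rejected, and $T_i$ is accepted and doubled. Lemma
\ref{L3} then completes the cycle, which proves the claim.

In particular, state $i+1$ depends continuously on the parameter in
$S_i$, and every $S_i$ is compact. A point of $\bigcap_iS_i$ gives false
convergence. It is therefore enough to show that no $S_i$ is empty.

\emph{(b) The variable $\psi$.} With $\kappa=K_i/T_i$ and $p=\tau_i/T_i$,
equation \eqref{cycle} reads
\[
 \psi_{i+1}=\frac{T_i}{T_{i+1}}\left(\kappa+
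 \frac{2(\psi_i-1)(3+\kappa)}{p+3-2\psi_i+\kappa\psi_i}\right)+O(\delta).
\]
For $i=1$ we have $p=1$, $\kappa=\alpha+O(\delta)$ and
$\psi_1=\alpha-1+O(\delta)$. Hence $\psi_2<1.04$ on the side $\alpha=2.02$
of $Q$, and $\psi_2>2.4$ on the side $\alpha=2.98$. For $i\ge2$ we claim
that, on $S_i$,
\begin{equation}\label{cover}
 \psi_i=1.05\ \Longrightarrow\ \psi_{i+1}<1.05,\qquad
 \psi_i=1.99\ \Longrightarrow\ \psi_{i+1}>1.99 .
\end{equation}
We omit terms $O(\delta)$ in checking this. If $i=2$, then $p=1$ and
$\kappa\in[1,1.5]$. The two values of $\psi_3$ are then below $0.83$ and
above $2.2$, respectively.

If $i\ge3$, then $\kappa\ge0.15$ and $\kappa T_i/T_{i+1}\le0.82$, by
\eqref{Sig}. Let $\psi_i=1.05$. If $T_{i+1}=T_i$, then
$\psi_{i+1}\le0.82+0.3/1.9<1$. If $T_{i+1}=T_i/2$, then $p=2$ and
$\psi_{i+1}\le0.82+0.6/2.9<1.03$. Finally, if $\psi_i=1.99$, then $p\le4$
gives
\[
 \psi_{i+1}\ge\kappa+\frac{1.98(3+\kappa)}{3.02+1.99\kappa}>2.02 ,
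\]
because the middle expression increases with $\kappa\ge0.15$. This proves
\eqref{cover}.

\emph{(c) The variable $U$.} We have
$U_3=\alpha/4+O(\delta)\in[0.5,0.75]$. For $i\ge3$, equation
\eqref{cycle} gives
\begin{equation}\label{U}
 U_{i+1}-U_i=\frac{3T_i}{\Sigma_{i+1}}
 \bigl(U_i-\sigma_0/\delta+O(\delta)\bigr)\qquad\text{on }S_i .
\end{equation}
Suppose that some $S_i$ is empty. Then
\[
 E^+=\bigcup_{i\ge3}\bigl(S_{i-1}\cap\{U_i\ge0.82\}\bigr),\qquad
 E^-=\bigcup_{i\ge3}\bigl(S_{i-1}\cap\{U_i\le0.3\}\bigr)
\]
are finite unions of compact sets. By \eqref{U}, a value $U_i$ at an end
of $[0.3,0.82]$ leaves this interval through the same end in the next
cycle. Hence $E^+$ and $E^-$ are disjoint. On the side
$\sigma_0=0.8\delta$ of $Q$ the values $U_i$ decrease, so $E^+$ misses
this side. Likewise $E^-$ misses the side $\sigma_0=0.4\delta$.

We tile $Q$ by small hexagons and mark those that meet $E^+\cup E^-$. If
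the tiling is fine enough, no chain of marked cells joins the two sides
just considered. By the Hex theorem \cite{Gale}, a chain of unmarked cells
then joins the other two sides. Thus some path in $Q$ runs from
$\alpha=2.02$ to $\alpha=2.98$ and avoids $E^+\cup E^-$.

By (b) and the intermediate value theorem, this path has a subpath in
$S_2$ along which $\psi_2$ runs from $1.05$ to $1.99$. By \eqref{cover},
such a subpath in $S_i$ contains a corresponding subpath in $S_{i+1}$. The
condition on $U_{i+1}$ holds there because the path avoids $E^\pm$. So
every $S_i$ is nonempty, which is a contradiction.
\end{proof}

\section{A Test Problem with Noisy Data}

\subsection{An Explicit Quartic and Its Perturbations}

Given any $A$ and $b$ as in \eqref{P}, we choose $\bar x$ and $Z$ as in
\eqref{red}. Let $\ell_1,\ell_2$ be the first two components of
$Z^T(x-\bar x)$, and define
\begin{equation}\label{f0}
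 f_0(x)=\ell_1\ell_2+\frac{\ell_1^3}{3L}
 +\frac{\delta^5}{L^2}\,\|x-\bar x\|^4,\qquad L=\delta^{-22}.
\end{equation}

\begin{corollary}\label{C1}
Let $\delta$ be sufficiently small. Then all problems
$(f,\tilde A,\tilde b)$ near $(f_0,A,b)$ are $\delta$-admissible. Here $f$
may be any polynomial of degree four with coefficients near those of $f_0$,
or any function for which $\|f-f_0\|_{C^3(\R^n)}$ is small. If
$\gamma=1/2$, each of these problems has a starting point that gives false
convergence. If $2/3<\gamma<1$, false convergence occurs for all
$(f,\tilde A,\tilde b,x_0)$ in a nonempty open set.
\end{corollary}

\begin{proof}
For $(f_0,A,b)$ we have $\varphi=\varphi_0+\delta^5\|\xi\|^4$, so
$\|\varphi-\varphi_0\|_{C^3(\Omega)}=O(\delta^5)$. With
$s=\|x-\bar x\|/L$, we also have
$L^{-2}f_0\ge\delta^5s^4-s^2/2-s^3/3\ge-\delta^{-15}$. Hence
$\inf f>-L^2\delta^{-16}$ for all nearby $f$. For polynomials this uses
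the positive definiteness of the quartic part of $f_0$.

Since $A$ has full row rank, $\bar x$ and $Z$ can be chosen continuously
in $(\tilde A,\tilde b)$. Then $\varphi$ varies continuously in
$C^3(\Omega)$, which proves admissibility. The projected starting point
$\xi_0$ and the number $\alpha(\xi_0)$ are also continuous in
$(f,\tilde A,\tilde b,x_0)$. The conclusions now follow from Theorems
\ref{T1} and \ref{T2}.
\end{proof}

Blending $f_0$ smoothly into $\|x-\bar x\|^2$ outside a large ball
preserves admissibility and makes the Hessian globally Lipschitz
continuous. The resulting problem satisfies every hypothesis that the
convergence theorem of \cite{LLS} places on $f$, $A$ and $b$.

\subsection{A Safeguarded Update}

The failure is caused by the update, and a familiar skipping rule removes
it. We include the short argument for completeness. It is essentially that
of Powell \cite{Powell75,Powell84}.

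\begin{proposition}
Let $f\in C^2$ have a bounded feasible level set at $x_0$, and let
$0<\gamma<1$ and $\omega>0$. Suppose that \eqref{BFGS} is applied only
when $y_k^Ts_k\ge\omega\|y_k\|^2>0$. Then the method reaches any positive
tolerance for $\|P\nabla f(x_k)\|$ in finitely many iterations.
\end{proposition}

\begin{proof}
We use \eqref{red} with $L=1$. After $j$ accepted steps, $B\succ0$ and
$\|B\|\le\operatorname{tr}B\le d+j/\omega$. Trial steps with $t\le1$ lie
in a fixed ball, on which $g$ has a Lipschitz constant $\mu$. For these
steps, \eqref{step} gives $|1-\rho|\le t(\mu+\|B\|)$. So every run of
rejections is finite, and $t\ge a/(j+1)$ for some $a>0$. The next accepted
step lowers $f$ by at least $\eta_a\|g\|^2/(2/t+2\|B\|)$. If $\|g\|$
stayed above a positive tolerance, these reductions would have an infinite
sum, which is impossible.
\end{proof}

\section{Conclusion and Future Work}

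The boundedness of the BFGS matrices is an essential hypothesis for Ptctr.
With the published constants, the method can converge to a non-KKT point on
every problem in an open set. With any reduction factor above $2/3$, it
does so from an open set of starting points, and small noise in the data
does not prevent this.

Two questions remain open. The first is whether the failing starting
points can have positive measure for an open set of problems when
$\gamma\le2/3$. The second is how the phenomenon appears at ordinary
scales. Our proofs are in exact arithmetic, the powers of $\delta$ are not
optimized, and we have run no numerical experiments.

\end{document}
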